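\documentclass[11pt]{article}
\usepackage[includeheadfoot,margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\def\Reals{{\mathbb R}}
\def\Ex{{\mathbf E}}
\def\eps{\varepsilon}
\newcommand{\Sin}{S_{\mathsf{in}}}
\newcommand{\Sout}{S_{\mathsf{out}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rad}{rad}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

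\begin{document}

\title{Deterministic Leave-One-Out Bounds\\ Are Equivalent to Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal generalization bound for the support vector machine is the expected value of a leave-one-out inequality that holds for every separable data set. One may hope that, with a suitable regularizer, generalization in other geometries can be explained in the same deterministic way. This paper determines when that is possible for linear classification with data in the unit ball of a Banach space. We show that if an optimization problem with a convex nonincreasing margin loss and a completely arbitrary regularizer obeys any nontrivial deterministic leave-one-out bound, then the model class can be learned online against an adversary. The converse also holds. For norm-bounded models the two problems have the same optimal exponent in the margin, and deterministic bounds exist exactly when the space is superreflexive. It follows that probability cannot always be postponed to the end of the analysis. There are classes, functions of bounded variation among them, for which the maximum-margin classifier learns from i.i.d.\ data at the Hilbert space rate up to logarithms, and yet every such optimization problem, at every sample size, fails on all leave-one-out splits of some data set with constant margin.
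\end{abstract}

\section{Introduction}

Consider a data set in the unit ball of a Hilbert space that can be separated with margin $\gamma$. Two classical facts about it involve no probability. The hard-margin support vector machine makes at most $\gamma^{-2}$ leave-one-out mistakes \citep{VC74}, and the perceptron makes at most $\gamma^{-2}$ online mistakes \citep{Novikoff62}. The second guarantee appears to be much the stronger. An online learner faces an adversary who chooses the order of the examples, whereas a leave-one-out learner sees every label but one. In general the two tasks are indeed far apart. Thresholds on the line can be learned with two leave-one-out mistakes and have no finite online mistake bound.

\citet{RR26} take the first of these facts as a model for a theory of generalization. They view a learning algorithm as an optimization problem parametrized by the data, derive inequalities for arbitrary data sets by perturbing its optimality conditions, and introduce statistical assumptions only afterwards. In Hilbert spaces this recovers optimal bounds in expectation, and \citet{HK26} have since obtained sharp high-probability bounds from a deterministic deletion inequality. Raginsky and Recht distinguish their approach from online learning, and they observe that bounds based on Rademacher complexity have no evident deterministic counterpart. Two questions about the scope of the approach are thus left open. Can it reach problems that online learning cannot? And, given freedom to design the optimization problem, can it reach everything that probabilistic arguments can?

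In this paper, we answer both questions in the negative for leave-one-out bounds on linear classifiers, with data ranging over the unit ball of a Banach space. Our main result is a \emph{batch-to-online conversion}. Suppose that, for a single sample size, some optimization problem classifies at least one left-out point correctly on every separable sample. We show that this alone yields an online mistake bound. The regularizer may be nonconvex or discontinuous, and it may depend on the sample size and on the margin. The result covers hard- and soft-margin classifiers, penalized logistic regression, ridge regression, the lasso, and minimum-norm interpolation. For norm-bounded models, the conversion turns a leave-one-out bound of order $\gamma^{-q}$ into a mistake bound of order $\gamma^{-q}$, up to logarithms, and it can be reversed. The agreement between the exponents of Vapnik--Chervonenkis and of Novikoff is therefore an instance of a general law.

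The closest earlier work relates stability to online learning. \citet{RB11} and \citet{SJT12} deduce low regret from stability conditions that control the effect of the most recently added point, whichever point that is. Our hypothesis says nothing about any particular point, and it allows all points but one to be misclassified. In the other direction, \citet{SST11} use the martingale methods of \citet{Pisier75} to show that online learnability provides uniformly convex regularizers. Our converse combines that idea with a Lagrange multiplier argument like the one in \citet{RR26}, and it is the easier half of the equivalence. The new half is similar in spirit to the theorem that private learning implies online learning \citep{ALMM19}, although the proofs are unrelated.

The result should be contrasted with the i.i.d.\ theory. There, stability on average is necessary and sufficient for learning \citep{SSSS10}, and learning with a margin is governed by Rademacher type \citep{Gurvits01,MS04,ALMW26}. We find that asking for the leave-one-out inequality on every data set replaces nontrivial Rademacher type by the strictly stronger property of superreflexivity.

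Section~\ref{sec:setup} gives the definitions and states the equivalence. In Section~\ref{sec:caps} we show that a successful optimization problem conceals a function that is uniformly convex outside a small number of directions. Section~\ref{sec:conversion} uses this function as the potential of an online learner. Section~\ref{sec:converse} proves the converse and completes the characterization. Finally, Section~\ref{sec:separation} exhibits classes for which the deterministic and the probabilistic theories disagree.

\section{The basic setup}\label{sec:setup}

Covariates lie in the unit ball of a real Banach space $\cU$, labels are $\pm1$, and models are elements of the dual space $\cU^*$, whose closed unit ball we denote by $\cB$. The \emph{model class} $\cF$ is a nonempty, convex, symmetric, weak$^*$-closed subset of $\cB$. The main case is $\cF=\cB$. The class defines the seminorm
\begin{align*}
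|u|_\cF:=\max_{f\in\cF}\ip{u}{f}\le\|u\|.
\end{align*}
A labeled example $(u,y)$ will matter only through $z=yu$, so we regard a \emph{sample} as a sequence $S=(z_1,\dots,z_n)$ with $\|z_i\|\le1$. The numbers $\ip{z_i}{f}$ are the \emph{margins} of the model $f$. For $\gamma\in(0,1]$, we say that $S$ is \emph{$\gamma$-separable} if some $f\in\cF$ has all margins at least $\gamma$, and \emph{$\gamma$-exact} if some $f\in\cF$ has all margins equal to $\gamma$. In the latter case $f/\gamma$ interpolates the labels.

\paragraph{Programs.} Let $J$ be a map from $\cU^*\times\Reals^m$ to a totally ordered set, usually $(-\infty,\infty]$. Its \emph{solutions} on a sample $\Sin=(z_1,\dots,z_m)$ are the minimizers over $f\in\cU^*$ of
\begin{align*}
J_{\Sin}(f):=J\big(f,(\ip{z_1}{f},\dots,\ip{z_m}{f})\big).
\end{align*}
They need not belong to $\cF$. Write $J[f,a]:=J(f,(a,\dots,a))$. We call $J$ a \emph{program of size $m$} if the following hold for all $f$:
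\begin{itemize}
\item[(P1)] Averaging the margins does not hurt: $J[f,\frac1m\sum_j s_j]\le J(f,s)$ for all $s\in\Reals^m$.
\item[(P2)] A larger margin does not hurt, up to rescaling: for all $a<a'$ there is a $\lambda\ge0$, with $\lambda>0$ if $a>0$, such that $J[\lambda f,\lambda a']\le J[f,a]$.
\end{itemize}
The standard example is regularized empirical risk minimization,
\begin{align*}
J(f,s)=\sum_{j=1}^m\ell(s_j)+\Omega(f),
\end{align*}
where $\ell$ is convex and both $\ell$ and $\Omega$ may take the value $+\infty$. Then (P1) is Jensen's inequality. If $\ell$ is nonincreasing, as the hinge, logistic and exponential losses and the hard-margin constraint are, then (P2) holds with $\lambda=1$ for \emph{every} function $\Omega$. If $\ell$ is only nonincreasing on $(-\infty,0]$, as the quadratic loss and the interpolation constraint are, then (P2) holds provided $\Omega(\lambda f)\le\Omega(f)$ for $\lambda\in[0,1]$: take $\lambda=a/a'$ if $a>0$ and $\lambda=0$ otherwise. Ordered values allow for tie-breaking. If $J$ is a program satisfying (P2) with $\lambda=1$ and $\cU^*$ is given any total order, then the lexicographically ordered pair $(J(f,s),f)$ is again a program.

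\paragraph{Generalization.} An \emph{$(m,k)$-split} of a sample of size $m+k$ is a partition into subsequences $\Sin$ and $\Sout$ of sizes $m$ and $k$. A program \emph{succeeds} on the split if it has a solution on $\Sin$ and every solution $f$ satisfies
\begin{align*}
\sum_{z\in\Sout}\ip{z}{f}>0.
\end{align*}
Otherwise it \emph{fails}. This inequality is a weak requirement. It holds whenever $f$ has smaller hinge loss, or smaller quadratic loss, on $\Sout$ than the zero model. For $k=1$ it says that the left-out point is classified correctly.

Let $N(\cF,\gamma)$ be the least integer $N$ such that, for every $m\ge1$, some program of size $m$ fails on at most $N$ of the $(m,1)$-splits of each $\gamma$-separable sample of size $m+1$. If there is no such integer, set $N(\cF,\gamma)=\infty$. This is the best deterministic leave-one-out bound that a program can have. In a Hilbert space, Theorem~5 of \citet{RR26} gives $N(\cB,\gamma)\le\gamma^{-2}$.

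\paragraph{Online learning.} Fix a set of models $\cV$ and a margin $\eps>0$. In round $t$, an adversary presents a covariate $u_t$ with $\|u_t\|\le1$ and a threshold $\tau_t\in\Reals$. The learner predicts a sign and then sees the label $y_t$. At all times, some $f\in\cV$ must be \emph{consistent} with the rounds played so far, meaning that $y_t(\ip{u_t}{f}-\tau_t)\ge\eps$ in each of them. Let $M(\cV,\eps)$ be the optimal mistake bound of a deterministic learner.

By the argument of \citet{Littlestone88}, $M(\cV,\eps)$ is the supremum of the depths of complete binary trees of queries $(u,\tau)$ in which every path is consistent with some $f\in\cV$. In other words, it is the sequential fat-shattering dimension at scale $2\eps$, whose finiteness at all scales characterizes online learnability \citep{RST15}. Note that $M(\cV,\eps)$ is nonincreasing in $\eps$ and that $M(\cB,\eps)=0$ for $\eps>1$. We can now state the equivalence.

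\begin{theorem}\label{thm:main}
Let $\cU$ and $\cF$ be as above.
\begin{itemize}
\item[(a)] $N(\cF,\gamma)$ is finite for all $\gamma$ if and only if $M(\cF,\gamma)$ is finite for all $\gamma$.
\item[(b)] For every $q\ge2$, as $\gamma\to0$,
\begin{align*}
N(\cB,\gamma)=O(\gamma^{-q})&\quad\Longrightarrow\quad M(\cB,\gamma)=O\big(\gamma^{-q}\log^c(1/\gamma)\big)\text{ for some }c<\infty,\\
M(\cB,\gamma)=O(\gamma^{-q})&\quad\Longrightarrow\quad N(\cB,\gamma)=O\big(\gamma^{-q}\log^3(1/\gamma)\big).
\end{align*}
\end{itemize}
\end{theorem}

\noindent The implications from $N$ to $M$ are proved in Section~\ref{sec:conversion}, and the reverse implications in Section~\ref{sec:converse}.

\section{A variational principle for arbitrary programs}\label{sec:caps}

Throughout this section and the next, we fix integers $1\le k\le m$ and a margin $\gamma$, and we put
\begin{align}\label{eq:params}
n:=m+k,\qquad \rho:=2^{14}k\gamma,\qquad H:=1+3n\lceil\log_2n\rceil\log_2(1+12/\rho).
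\end{align}
We have not tried to optimize the constants. Our only assumption is the following:
\begin{itemize}
\item[(G)] There is a program $J$ of size $m$ that succeeds on at least one $(m,k)$-split of every $\gamma$-exact sample of size $n$.
\end{itemize}
Let $\cU_0$ be a finite-dimensional subspace of $\cU$, and let $\cX:=\cU_0^*$. Write $f|\in\cX$ for the restriction of a model $f$ to $\cU_0$, and let $\cF_0:=\{f|:f\in\cF\}$. This is a compact, convex, symmetric subset of the unit ball $\cB_0$ of $\cX$.

The approximate minimizers of a uniformly convex function over a convex set lie in one small ball. We will extract from $J$ a function whose approximate minimizers lie in a number of small balls that does not depend on $\cU_0$.

\begin{theorem}\label{thm:caps}
Under (G), there is a continuous convex function $\Phi:\cF_0\to[\frac12,\frac32]$ such that, for every nonempty compact convex $\cV\subset\cF_0$, the set
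\begin{align*}
\cV':=\Big\{x\in\cV:\Phi(x)\le\min_{\cV}\Phi+\frac kn\Big\}
\end{align*}
can be covered by at most $2^H$ closed balls of radius $\rho$ in $\cX$.
\end{theorem}

\noindent The conclusion is related to $k$-uniform rotundity \citep{Sullivan79}, which also permits a bounded number of flat directions. The proof has three parts. We select one level set of the value of the program. We then show that many independent, nearly flat directions in the polar of this set would produce a sample on which every split fails. Finally, we pass from the absence of such directions to a covering.

\paragraph{The value of the program.} Let $w\in\cU_0$ satisfy $\|w\|\le1$ and $|w|_\cF\ge\gamma$. The sample consisting of $n$ copies of $w$ is $\gamma$-exact, and all of its splits are the same. By (G), the minimum
\begin{align*}
G(w):=\min_{f\in\cU^*}J[f,\ip{w}{f}]
\end{align*}
exists and is attained at a model with $\ip{w}{f}>0$. For $t$ in the ordered set of values, define
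\begin{align*}
\cK_t:=\{a^{-1}f|:\ f\in\cU^*,\ a>0,\ J[f,a]\le t\}\subset\cX.
\end{align*}
These sets increase with $t$. For $w$ as above, we have three facts:
\begin{align}
&\text{some }g\in\cK_{G(w)}\text{ has }\ip{w}{g}=1;\label{eq:F1}\\
&\text{if }J[f,a]<G(w),\text{ then }\ip{w}{f}<a;\label{eq:F2}\\
&\text{if }g\in\cK_t\text{ and }0<\mu<1,\text{ then }\mu g\in\cK_t.\label{eq:F3}
\end{align}
For \eqref{eq:F1}, normalize a minimizer. For \eqref{eq:F2}, suppose that $a':=\ip{w}{f}\ge a$. Then $G(w)\le J[\lambda f,\lambda a']\le J[f,a]$, with $\lambda$ given by (P2), or with $\lambda=1$ if $a'=a$. For \eqref{eq:F3}, apply (P2) with $a'=a/\mu$.

Put $\theta:=m/n\in[\frac12,1)$, $r:=12\gamma$, and $\cD:=\{w\in\cU_0:\|w\|\le\frac12\}$. If $|w|_\cF\le r$ for all $w\in\cD$, then $\cF_0$ lies in a ball of radius $2r\le\rho$, and Theorem~\ref{thm:caps} holds with $\Phi=1$. We assume from now on that this is not so. For $\cK\subset\cX$, let
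\begin{align*}
\cC(\cK):=\{w\in\cD:\ip{w}{g}\le1\text{ for all }g\in\cK\},\qquad \rad(\cK):=\max_{w\in\cC(\cK)}|w|_\cF.
\end{align*}
The set $\cC(\cK)$ is compact and convex, and it contains $0$.

\begin{lemma}\label{lem:level}
There is a set $\cK\subset\cX$ with $r\le\rad(\cK)<2r$ such that each $g\in\cK$ can be written as $g=a^{-1}f|$, where $a>0$ and
\begin{align*}
J[f,a]\le G(\theta w)\qquad\text{for all }w\in\cC(\cK)\text{ with }|\theta w|_\cF\ge\gamma.
\end{align*}
\end{lemma}

\begin{proof}
Let $\cT:=\{G(w):w\in\cD,\ |w|_\cF>r\}$, which is nonempty. Let $\cK^+$ be the union of the $\cK_t$ over $t\in\cT$. Let $\cK^-\subset\cK^+$ be the union of the $\cK_t$ over those $t$ that are strictly smaller than some element of $\cT$.

If $t<G(w)$ with $w\in\cD$ and $|w|_\cF>r$, then $w\in\cC(\cK_t)$ by \eqref{eq:F2}. Hence, for the values $t$ that define $\cK^-$, the compact sets $\{w\in\cC(\cK_t):|w|_\cF\ge r\}$ are nonempty and nested. They have a common point, so $\rad(\cK^-)\ge r$. (If there are no such $t$, then $\cC(\cK^-)=\cD$ and the same holds.)

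Next, let $w\in\cD$ have $|w|_\cF\ge2r$. Applying \eqref{eq:F1} to $\frac23w$ gives a $g\in\cK^+$ with $\ip{w}{g}=\frac32>1$. The set of these $w$ is compact, so there is a finite set $A\subset\cK^+$ with $\rad(A)<2r$.

For $j=0,1,\dots$, let $\cK^{(j)}:=\cK^-\cup2^{-j}A$, which is contained in $\cK^+$ by \eqref{eq:F3}. We have $\rad(\cK^{(0)})<2r$. Since $\frac12\cC(\cK^{(j+1)})\subset\cC(\cK^{(j)})$, we have $\rad(\cK^{(j+1)})\le2\rad(\cK^{(j)})$. Since $A$ is finite and $\cD$ is bounded, $\cC(\cK^{(j)})=\cC(\cK^-)$ for large $j$. Let $\cK$ be the first $\cK^{(j)}$ with $\rad(\cK^{(j)})\ge r$. Then $r\le\rad(\cK)<2r$.

Finally, let $w\in\cC(\cK)$ with $|\theta w|_\cF\ge\gamma$. If $G(\theta w)$ were smaller than some element of $\cT$, then \eqref{eq:F1} would give a $g\in\cK^-\subset\cK$ with $\ip{w}{g}=1/\theta>1$, which is impossible. So $G(\theta w)$ is an upper bound for $\cT$, and the claim follows from $\cK\subset\cK^+$.
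\end{proof}

\paragraph{A sample on which every split fails.} Fix $\cK$ as in Lemma~\ref{lem:level}, and write $\cC:=\cC(\cK)$ and $R:=\rad(\cK)$. The next lemma is the heart of the argument. We perturb a constant sample, keeping its mean fixed, in such a way that deleting any one point makes a bad model attractive.

\begin{lemma}\label{lem:bad}
Let $w\in\cC$ satisfy $|w|_\cF\ge4\gamma$, and choose $e\in\cF_0$ with $\theta^2\ip{w}{e}=\gamma$. Define the affine function
\begin{align*}
h(x):=n\big(1-\theta^2\ip{w}{x}\big),
\end{align*}
which is positive on $\cK\cup2\cB_0$. Then there are no $g_1,\dots,g_n\in\cK$ such that
\begin{align}\label{eq:independent}
\dist\Big(\frac{g_i}{h(g_i)},\ \spn\big(\{e\}\cup\{g_j:j\ne i\}\big)\Big)\ge4\qquad\text{for all }i.
\end{align}
\end{lemma}

\begin{proof}
The point $e$ exists because $|\theta^2w|_\cF\ge\gamma$, and $h$ is positive on $\cK\cup2\cB_0$ because $\ip{w}{\cdot}\le1$ there. Suppose that \eqref{eq:independent} holds. By the Hahn--Banach theorem, there are $b_1,\dots,b_n\in\cX^*=\cU_0$ with
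\begin{align*}
\|b_j\|\le\tfrac14,\qquad\ip{b_j}{e}=0,\qquad\ip{b_j}{g_i}=h(g_i)\mathbf 1[i=j].
\end{align*}
Let $\bar b$ be their average, and consider the sample
\begin{align*}
z_j:=\theta^2w+\bar b-b_j,\qquad j=1,\dots,n.
\end{align*}
We have $\|z_j\|\le1$ and $\ip{z_j}{e}=\gamma$, so the sample is $\gamma$-exact. Moreover,
\begin{align}\label{eq:ones}
\ip{z_j}{g_i}=\theta^2\ip{w}{g_i}+\frac{h(g_i)}{n}=1\qquad\text{for }j\ne i.
\end{align}

By (G), the program succeeds on some split $(\Sin,\Sout)$. Let $a(f)$ denote the average margin of a model $f$ on $\Sin$. Since $\sum_jz_j=n\theta^2w=m\theta w$, every $f$ satisfies
\begin{align}\label{eq:balance}
\sum_{z\in\Sout}\ip{z}{f}=m\big(\ip{\theta w}{f}-a(f)\big).
\end{align}
Pick an index $i$ that is held out, and write $g_i=a_i^{-1}f_i|$ as in Lemma~\ref{lem:level}. By \eqref{eq:ones}, all margins of $f_i$ on $\Sin$ equal $a_i$. Hence
\begin{align*}
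J_{\Sin}(f_i)=J[f_i,a_i]\le G(\theta w).
\end{align*}
For $f=f_i$, the right-hand side of \eqref{eq:balance} is $ma_i(\theta\ip{w}{g_i}-1)<0$. Since the program succeeds, $f_i$ is not a solution. So, if $f$ is a solution, (P1) gives
\begin{align*}
J[f,a(f)]\le J_{\Sin}(f)<J_{\Sin}(f_i)\le G(\theta w).
\end{align*}
By \eqref{eq:F2}, $\ip{\theta w}{f}<a(f)$. Thus \eqref{eq:balance} is negative for the solution $f$ as well, a contradiction.
\end{proof}

\paragraph{From independence to covering.} We need a general fact about normed spaces. Its proof combines the maximal volume method \citep{GT01} with a symmetry argument of the kind used in the sampling lemma of \citet{GW01}.

\begin{lemma}\label{lem:width}
Let $n\ge2$, and let $Z$ be a finite subset of a finite-dimensional normed space. Suppose that $Z$ does not contain $n$ points each of which is at distance at least $4$ from the span of the other $n-1$. Then, for every finite measure $\nu$ on $Z$, there is a subspace $E$ with
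\begin{align*}
\dim E\le3n\lceil\log_2n\rceil-2\qquad\text{and}\qquad\int\dist(x,E)\,d\nu(x)\le8\nu(Z).
\end{align*}
\end{lemma}

\begin{proof}
We may assume that $\spn Z$ has dimension at least $n$. For $j\le n$, let $\Delta_j>0$ be the maximum of $|\det(\varphi_a(x_b))_{a,b\le j}|$ over $x_b\in Z$ and linear functionals $\varphi_a$ of norm at most $1$. In a system attaining $\Delta_n$, some $x_b$ is within distance $4$ of the span of the others. Column operations therefore make all entries of column $b$ at most $4$ in absolute value. Expanding along that column gives $\Delta_n\le4n\Delta_{n-1}$.

Now take a system attaining $\Delta_{n-1}$, and let $E_0$ be the span of its $n-1$ vectors. Given $x\in Z$, let $x'$ be the element of $E_0$ with $\varphi_a(x')=\varphi_a(x)$ for all $a\le n-1$. Adjoining to the system the vector $x$ and a functional $\varphi$ of norm at most $1$ gives a determinant of absolute value $\Delta_{n-1}|\varphi(x-x')|\le\Delta_n$. Consequently,
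\begin{align}\label{eq:crude}
\dist(x,E_0)\le\|x-x'\|\le4n\qquad\text{for all }x\in Z.
\end{align}

Next, draw $2n$ independent points from any probability measure on $Z$. By hypothesis, fewer than $n$ of them are at distance at least $4$ from the span of all the others. By symmetry, the last point has this property with probability less than $\frac12$. Fixing the first $2n-1$ points suitably, we get a subspace of dimension at most $2n-1$ that is within distance $4$ of at least half of the mass. Apply this $L:=\lceil\log_2n\rceil$ times, each time to the normalized restriction of $\nu$ to the points not yet covered, stopping early if no mass remains. The mass left uncovered is at most $\nu(Z)/n$.

Let $E$ be the sum of $E_0$ and these subspaces. Its dimension is at most $n-1+(2n-1)L\le3nL-2$. By \eqref{eq:crude}, the integral is at most $4\nu(Z)+4n\cdot\nu(Z)/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:caps}]
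Let $p(x):=\max_{w\in\cC}\ip{w}{x}$. This function is continuous, sublinear and nonnegative on $\cX$, and its maximum over $\cF_0$ is $R$. Choose $x_0\in\cF_0$ with $p(x_0)=R$, and define
\begin{align*}
\tilde x:=x_0+\tfrac12x,\qquad\Phi(x):=p(\tilde x)/R.
\end{align*}
Sublinearity and the symmetry of $\cF_0$ show that $\frac12\le\Phi\le\frac32$ on $\cF_0$.

Let $\cV$ be given, and put $v:=R\min_\cV\Phi\in[R/2,3R/2]$. By the minimax theorem, there is a $w\in\cC$ with
\begin{align}\label{eq:support}
\ip{w}{\tilde x}\ge v\qquad\text{for all }x\in\cV.
\end{align}
Since $\tilde x\in\frac32\cF_0$, we get $|w|_\cF\ge R/3\ge4\gamma$. Let $e$ and $h$ be as in Lemma~\ref{lem:bad} for this $w$.

The set $\cC$ is the one-sided polar of $\cK\cup2\cB_0$. By the bipolar theorem, $\{p\le1\}$ is the closed convex hull of $\cK\cup2\cB_0$. In finite dimensions a convex set has the same interior as its closure, so the open set $\{p<1\}$ lies in the convex hull itself. Put $P:=v+2Rk/n\le5R/2$. Each $x\in\cV'$ has $p(\tilde x)<P$, and hence there is a finite convex combination
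\begin{align*}
\frac{\tilde x}{P}=c_0\zeta+\sum_{g\in\cK}c_gg,\qquad\|\zeta\|\le2.
\end{align*}
Set $\nu_x(g):=Pc_gh(g)\ge0$. For every subspace $E$ of $\cX$,
\begin{align}\label{eq:decomp}
\dist(\tilde x,E)\le5R+\sum_g\nu_x(g)\dist\Big(\frac{g}{h(g)},E\Big).
\end{align}
The total weight is small. Indeed, $h$ is affine, $h(\zeta)>0$, and $n(1-\theta^2)=k(1+\theta)\le2k$, so \eqref{eq:support} gives
\begin{align*}
\sum_g\nu_x(g)\le Ph(\tilde x/P)=n\big(P-\theta^2\ip{w}{\tilde x}\big)\le n(1-\theta^2)v+2Rk\le5Rk.
\end{align*}

Let $Q\subset\cV'$ be a nonempty finite set whose points are at pairwise distances greater than $\rho$. Let $\nu$ be the average of the measures $\nu_x$ over $x\in Q$, pushed forward by $g\mapsto g/h(g)$ into the quotient space $\cX/\spn\{e\}$. By Lemma~\ref{lem:bad}, the support of $\nu$ satisfies the hypothesis of Lemma~\ref{lem:width}. Lift the resulting subspace to $\cX$ and adjoin $x_0$. This gives a subspace $E$ with $\dim E\le3n\lceil\log_2n\rceil$ such that, by \eqref{eq:decomp},
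\begin{align*}
\frac1{|Q|}\sum_{x\in Q}\dist(x,E)=\frac2{|Q|}\sum_{x\in Q}\dist(\tilde x,E)\le2(5R+40Rk)\le90Rk.
\end{align*}
At least half of the points of $Q$ are therefore within $180Rk<4320k\gamma<\rho/3$ of $E$. Choose a nearest point in $E$ for each of them. These points have norm at most $2$ and are at pairwise distances greater than $\rho/3$. Comparing volumes in $E$, we obtain
\begin{align*}
|Q|\le2(1+12/\rho)^{\dim E}\le2^H.
\end{align*}
The balls of radius $\rho$ centered at a maximal such $Q$ cover $\cV'$.
\end{proof}

\section{A batch-to-online conversion}\label{sec:conversion}

We now use $\Phi$ as a potential. The online learner proceeds as if the target nearly minimized $\Phi$ among the models that are still consistent. By Theorem~\ref{thm:caps}, it makes few mistakes while this remains possible. Once it is ruled out, the minimum of $\Phi$ has gone up.

\begin{theorem}\label{thm:conversion}
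Under (G), with $n$, $\rho$ and $H$ as in \eqref{eq:params}, for every $\eps>0$,
\begin{align}\label{eq:conversion}
M(\cF,\eps)\le\frac{5n}{k}\Big(M(\cB,\eps/\rho)+H+1\Big).
\end{align}
In particular, $M(\cF,\eps)\le5n(H+1)/k$ for every $\eps>\rho$.
\end{theorem}

\begin{proof}
A finite tree of queries involves finitely many covariates. It is thus enough to bound the number of mistakes when the covariates are confined to a finite-dimensional subspace $\cU_0$, and we may then replace $\cF$ by $\cF_0$.

Translating and rescaling the thresholds shows that a ball of radius $\rho$ in $\cX$ has mistake bound $M(\cB_0,\eps/\rho)$. This is at most $M(\cB,\eps/\rho)$ by the Hahn--Banach theorem. The weighted majority algorithm on $L$ experts makes at most $3(M_\star+\log_2L)$ mistakes when the best expert makes $M_\star$ \citep{LW94}. Using one expert for each ball in Theorem~\ref{thm:caps}, we find that every set $\cV'$ of that theorem has mistake bound at most
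\begin{align*}
M':=3\big(M(\cB,\eps/\rho)+H\big).
\end{align*}

The learner works in phases. At the start of a phase, let $\cV$ be the set of elements of $\cF_0$ that are consistent with all previous rounds. It is nonempty, compact and convex. The learner runs an optimal algorithm for $\cV'$, and ends the phase after the first round that leaves no element of $\cV'$ consistent. A phase contains at most $M'+1$ mistakes. When it ends, the minimum of $\Phi$ over the consistent models has grown by more than $k/n$. Since $\Phi$ takes values in an interval of length $1$, there are at most $n/k+1\le3n/(2k)$ phases. Multiplying the two bounds gives \eqref{eq:conversion}.
\end{proof}

\noindent For $\cF=\cB$, the same function appears on both sides of \eqref{eq:conversion} at different scales. We can therefore iterate, as in the submultiplicativity arguments of \citet{Pisier75}. This removes the quadratic dependence on $n$ that a single application incurs.

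\begin{proof}[Proof of Theorem~\ref{thm:main}, from $N$ to $M$]
If $N(\cF,\gamma)$ is finite, then (G) holds with $k=1$ and $m=\max(N(\cF,\gamma),1)$. Taking $\gamma=2^{-15}\eps$ in Theorem~\ref{thm:conversion} shows that $M(\cF,\eps)$ is finite. This is the forward implication in (a).

For (b), suppose that $N(\cB,\gamma)=O(\gamma^{-q})$. Given $\eps\le\frac14$, take $\gamma=2^{-14}\sqrt\eps$, so that $\rho=\sqrt\eps$. Then $n=O(\eps^{-q/2})$ and $H=O(\eps^{-q/2}\log^2(1/\eps))$. By \eqref{eq:conversion}, the function $\psi(\eps):=\eps^qM(\cB,\eps)$ satisfies
\begin{align*}
\psi(\eps)\le c_1\big(\psi(\sqrt\eps)+\log^2(1/\eps)\big),\qquad 0<\eps\le\tfrac14,
\end{align*}
for some constant $c_1\ge1$. After $j=\lfloor\log_2\log_2(1/\eps)\rfloor$ square roots, the argument lies in $(\frac14,\frac12]$, where $\psi\le M(\cB,\frac14)<\infty$. Hence
\begin{align*}
\psi(\eps)\le c_1^{\,j}\big(M(\cB,\tfrac14)+j\log^2(1/\eps)\big).
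\end{align*}
Since $c_1^{\,j}\le(\log_2(1/\eps))^{\log_2c_1}$, the right-hand side is $O(\log^c(1/\eps))$ for some $c$.
\end{proof}

\section{A variational principle for online learnable classes}\label{sec:converse}

For the converse, hard-margin programs with convex regularizers suffice. Given a convex set $\cV\subset\cU^*$ and a convex function $\Omega:\cV\to\Reals$, consider
\begin{align}\label{eq:hard}
\begin{array}{ll}
\text{minimize }&\Omega(f)\\
\text{subject to }&f\in\cV,\quad\ip{z}{f}\ge\gamma/2~~\text{for all}~z\in\Sin.
\end{array}
\end{align}
The following lemma adapts the multiplier argument of \citet[Theorem~5]{RR26}, which they trace to \citet{VC74}.

\begin{lemma}\label{lem:loo}
Suppose that
\begin{align}\label{eq:uc}
\Omega(f)+\Omega(g)-2\Omega\Big(\frac{f+g}2\Big)\ge\|f-g\|-\frac\gamma4\qquad\text{for all }f,g\in\cV,
\end{align}
and that Problem~\eqref{eq:hard} has a solution whenever it is feasible. Let $f_\star\in\cV$ have all margins at least $\gamma$ on a sample $S$. Then Problem~\eqref{eq:hard} fails on at most $\frac4\gamma(\Omega(f_\star)-\inf_\cV\Omega)$ of the leave-one-out splits of $S$.
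\end{lemma}

\begin{proof}
Let $f_S$ be a solution on the whole sample. Since $f_\star$ is strictly feasible, there are Lagrange multipliers $\beta_j\ge0$ \citep[Sec.~8.3]{Luenberger69} such that
\begin{align}\label{eq:lagrange}
\Omega(f)\ge\Omega(f_S)+\sum_j\beta_j\big(\ip{z_j}{f}-\gamma/2\big)\qquad\text{for all }f\in\cV.
\end{align}
Taking $f=f_\star$ gives $\sum_j\beta_j\le\frac2\gamma(\Omega(f_\star)-\inf_\cV\Omega)$.

Suppose that some solution $f$ on $S\setminus i$ has $\ip{z_i}{f}\le0$, and let $d:=\gamma/2-\ip{z_i}{f}\ge\gamma/2$. Then $\|f_S-f\|\ge d$. The midpoint of $f$ and $f_S$ is feasible for $S\setminus i$, so its value is at least $\Omega(f)$. Using \eqref{eq:lagrange} and then \eqref{eq:uc},
\begin{align*}
\beta_id\ge\Omega(f_S)-\Omega(f)\ge\Omega(f_S)+\Omega(f)-2\Omega\Big(\frac{f_S+f}2\Big)\ge d-\frac\gamma4\ge\frac d2.
\end{align*}
Thus $\beta_i\ge\frac12$ for each split that fails, and the claim follows.
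\end{proof}

We construct $\Omega$ from martingales, in the manner of \citet{Pisier75} and \citet{SST11}. Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs, and define
\begin{align*}
\Psi_t(w):=\sup\,\Ex\Big|w+\sum_{j=1}^t\sigma_ju_j\Big|_\cF,\qquad w\in\cU,
\end{align*}
where the supremum is over all functions $u_j=u_j(\sigma_1,\dots,\sigma_{j-1})$ with values in the unit ball of $\cU$. The quantity $\Rad_T:=\Psi_T(0)/T$ is the sequential Rademacher complexity of $\cF$.

\begin{theorem}\label{thm:converse}
If $\Rad_T\le\gamma/8$, then $N(\cF,\gamma)\le T/2$.
\end{theorem}

\begin{proof}
Padding with zeros and the triangle inequality give
\begin{align*}
|w|_\cF=\Psi_0(w)\le\Psi_1(w)\le\dots\le\Psi_T(w)\le|w|_\cF+T\gamma/8.
\end{align*}
Taking $u$ as the first step shows that $\Psi_t(w+u)+\Psi_t(w-u)\le2\Psi_{t+1}(w)$ whenever $\|u\|\le1$. So the average $\Psi:=\frac1T\sum_{t=0}^{T-1}\Psi_t$ satisfies
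\begin{align*}
\Psi(w+u)+\Psi(w-u)\le2\Psi(w)+\frac2T\big(\Psi_T(w)-\Psi_0(w)\big)\le2\Psi(w)+\frac\gamma4.
\end{align*}
Let $\cV=\cF$ and $\Omega(f):=\sup_w(\ip{w}{f}-\Psi(w))$. This function is convex and weak$^*$ lower semicontinuous, and $-T\gamma/8\le\Omega\le0$ on $\cF$. By weak$^*$ compactness, Problem~\eqref{eq:hard} has a solution whenever it is feasible. For all $w$ and all $\|u\|\le1$,
\begin{align*}
\Omega(f)+\Omega(g)&\ge\ip{w+u}{f}-\Psi(w+u)+\ip{w-u}{g}-\Psi(w-u)\\
&\ge2\Big(\Big\langle w,\frac{f+g}2\Big\rangle-\Psi(w)\Big)+\ip{u}{f-g}-\frac\gamma4.
\end{align*}
Taking suprema over $w$ and $u$ gives \eqref{eq:uc}. Lemma~\ref{lem:loo} now bounds the number of failures by $T/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, from $M$ to $N$]
The sequential chaining bound of \citet{RST15} states, in our notation, that for all $\alpha\in(0,1)$,
\begin{align*}
\Rad_T\le4\alpha+\frac{12}{\sqrt T}\int_\alpha^1\sqrt{M(\cF,\beta/2)\log(2\mathrm{e}T/\beta)}\,d\beta.
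\end{align*}
Take $\alpha=\gamma/64$. If $M(\cF,\alpha/2)$ is finite, the second term is at most $\gamma/16$ for large $T$, and Theorem~\ref{thm:converse} completes the proof of (a). If $M(\cF,\beta)=O(\beta^{-q})$ with $q\ge2$, the second term is
\begin{align*}
O\Big(\gamma^{1-q/2}\log(1/\gamma)\sqrt{\log(T/\gamma)/T}\Big),
\end{align*}
and it is at most $\gamma/16$ for some $T=O(\gamma^{-q}\log^3(1/\gamma))$. This completes the proof of (b).
\end{proof}

We can now identify the spaces to which the leave-one-out bound for the support vector machine extends. Recall that a Banach space is superreflexive if and only if it has an equivalent uniformly convex norm, and that this holds for $\cU$ if and only if it holds for $\cU^*$ \citep{Pisier16}.

\begin{corollary}\label{cor:super}
For $\cF=\cB$, the following are equivalent:
\begin{itemize}
\item[(i)] For some $m$, some program succeeds on at least one $(m,1)$-split of every $2^{-15}$-exact sample of size $m+1$.
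\item[(ii)] $\cU$ is superreflexive.
\item[(iii)] There are constants $c,q$ and an equivalent norm on $\cU^*$ whose hard-margin support vector machine fails on at most $c\gamma^{-q}$ leave-one-out splits of every $\gamma$-separable sample, for every $\gamma$.
\end{itemize}
\end{corollary}

\begin{proof}
Under (i), Theorem~\ref{thm:conversion} applies with $\rho=\frac12$ and bounds $M(\cB,\eps)$ in terms of $M(\cB,2\eps)$. By induction, $M(\cB,\eps)$ is finite for all $\eps$. On the other hand, \citet{James72} showed that if $\cU$ is not superreflexive, then for every $L$ there are $u_1,\dots,u_L$ in its unit ball and $f_1,\dots,f_L\in\cB$ with $\ip{u_i}{f_j}=\frac12\mathbf 1[j\le i]$. Binary search with the queries $(u_i,\frac14)$ then gives $M(\cB,\frac14)=\infty$. So (i) implies (ii).

Under (ii), the renorming theorem of \citet{Pisier75} gives a $q\ge2$ and an equivalent norm $\|\cdot\|_0$ on $\cU^*$ that, after rescaling, satisfies
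\begin{align*}
\|f\|_0^q+\|g\|_0^q-2\Big\|\frac{f+g}2\Big\|_0^q\ge\|f-g\|^q.
\end{align*}
Since $(4/\gamma)^{q-1}t^q\ge t-\gamma/4$ for all $t\ge0$, the function $\Omega=(4/\gamma)^{q-1}\|\cdot\|_0^q$ satisfies \eqref{eq:uc} on $\cV=\cU^*$. Solutions of \eqref{eq:hard} exist by reflexivity, and they are positive multiples of the support vector machine for $\|\cdot\|_0$. Lemma~\ref{lem:loo} gives (iii) with $c=4^q\sup_{f\in\cB}\|f\|_0^q$. Finally, (iii) implies (i) on taking $m$ large.
\end{proof}

\section{Deterministic versus stochastic bounds}\label{sec:separation}

A deterministic leave-one-out bound becomes a bound on the error probability as soon as the data are exchangeable. We now show that independence can give far more. Suppose that $M(\cF,\frac14)=\infty$ and that, for some constant $\kappa$,
\begin{align}\label{eq:type}
\Ex\Big|\sum_{j=1}^m\sigma_ju_j\Big|_\cF\le\kappa\sqrt m\qquad\text{for all }m\text{ and all fixed }u_1,\dots,u_m\text{ of norm at most }1.
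\end{align}
One example is $\cF=\cB$ with $\cU$ a separable nonreflexive space of type $2$ \citep{James78}. Type $2$ gives \eqref{eq:type}, and the proof of Corollary~\ref{cor:super} gives $M(\cB,\frac14)=\infty$.

There is also an elementary example. Let $\cU=\ell^1$, and let the models be sequences of bounded variation,
\begin{align*}
\cF=\Big\{f\in\ell^\infty:|f(1)|+\sum_{i\ge1}|f(i+1)-f(i)|\le1\Big\},\qquad|u|_\cF=\sup_{l}\Big|\sum_{i\ge l}u(i)\Big|.
\end{align*}
A covariate is thus a signed average of point evaluations. The class contains all the step functions $\mathbf 1[\,\cdot\ge l]$, so binary search gives $M(\cF,\frac14)=\infty$. The left-hand side of \eqref{eq:type} is convex and continuous in each $u_j$, so it suffices to bound it for signed coordinate vectors. For these it is at most the expected maximum absolute value of a simple random walk of length $m$, and Doob's inequality gives $\kappa=2$.

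\begin{theorem}\label{thm:separation}
In both examples the following hold, with $c$ a universal constant.
\begin{itemize}
\item[(a)] Let $\Sin$ consist of $m\ge2$ i.i.d.\ draws from any distribution, and fix $\gamma$. With probability at least $1-\delta$, every $f\in\cF$ with all margins at least $\gamma$ on $\Sin$ has error probability at most
\begin{align*}
\frac cm\Big(\frac{\kappa^2\log^3m}{\gamma^2}+\log\frac1\delta\Big).
\end{align*}
\item[(b)] For all $1\le k\le m$ and every program of size $m$, there is a $(2^{-17}/k)$-exact sample of size $m+k$ such that the program fails on every one of its $(m,k)$-splits.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) is an application of \citet[Theorem~1]{SST10}. Consider a loss with values in $[0,1]$ and a $\Lambda$-Lipschitz derivative, and a class with worst-case Rademacher complexity $r_m$. That theorem implies that, with probability at least $1-\delta$, every model with zero empirical loss has expected loss $O(\Lambda r_m^2\log^3m+\log(1/\delta)/m)$. Here $r_m\le\kappa/\sqrt m$ by \eqref{eq:type}. We use a loss that equals $1$ for margins at most $0$, vanishes for margins at least $\gamma$, and has $\Lambda=O(\gamma^{-2})$.

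If (b) were false, then (G) would hold with $\rho=\frac18$, and Theorem~\ref{thm:conversion} would make $M(\cF,\frac14)$ finite.
\end{proof}

\noindent Both parts apply to one and the same algorithm. Maximize the smallest margin over $\cF$, and break ties by the lexicographic order of the values of $f$ on a fixed dense sequence in $\cU$. This is a program, and by weak$^*$ compactness it always has exactly one solution. On i.i.d.\ data separable with margin $2^{-17}$, its expected error is $O(\log^3m/m)$. On the sample from (b) with $k=1$, presented in uniformly random order, the data are exchangeable and have the same margin, and its error probability is $1$. No other choice of program removes this failure.

\begin{remark}
The obstruction concerns learning by optimization. Under \eqref{eq:type}, a set shattered with margin $\gamma$ has at most $\kappa^2/\gamma^2$ points. The one-inclusion graph predictor \citep{HLW94,AHHM21}, which is not a program in our sense, therefore makes at most that many leave-one-out mistakes on every $\gamma$-separable sample. Our results make no claim about nonconvex losses or about ensembles. They also use the fact that covariates range over the whole unit ball, since the sample in Lemma~\ref{lem:bad} is built by taking linear combinations. The example of thresholds on the line shows that some such assumption is needed.
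\end{remark}

\end{document}
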